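\documentclass{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Optimal pruning of parameter Jacobians]{The optimal number of active parameters for the stability of network outputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the neural tangent kernel (NTK) description of training, the residual of a model with Jacobian $T$ and $n$ outputs evolves under the semigroup $e^{-tTT^*}$. We determine how many parameters must remain trainable if the evolution of a prescribed task is to be preserved within $\epsilon$ at all times. When each retained parameter may have its own constant learning rate, the worst-case number is of exact order $n\min\{n,\epsilon^{-2/3}\}$. No assumption is made on $T$. Spectral sparsification, by comparison, gives $n\epsilon^{-2}$. We also find the sharp dependence on the dimension of the task space, for dimensions up to nearly $1/\epsilon$. We then prove that one fixed mask of size $O(n\epsilon^{-2/3})$ still suffices when the Jacobian changes in time with bounded relative variation, and we apply this to nonlinear training.
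\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

This paper concerns the number of parameters that a network needs in order to reproduce its own training. Let $T:H\to K$ be the Jacobian of a model, where $H$ is the parameter space and $K$ is the output space, of dimension $n$. For the linearized model with squared loss, the residual evolves under $e^{-tG}$, where $G=TT^*$. Suppose that the $i$th parameter is given the learning rate $a_i\ge0$, so that it is frozen when $a_i=0$. Then $G$ is replaced by $G_A=TAT^*$, with $A=\operatorname{diag}(a_i)$. We call $A$ a \emph{mask}, and we call the number of nonzero $a_i$ its \emph{size}.

Jeong, Jorgensen, Kwon, Song and Tian \cite{JJKST} proposed to compare the two evolutions only on a task space $M\subseteq K$. They treat projections and, under the name of soft pruning, positive contractions $A$. Their hypothesis is that the discarded directions carry little tangent energy on the cyclic subspace generated by $M$. Their basic conclusion is a finite-time error bound, which grows with the horizon and with $\|G-G_A\|$.

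We ask the existence question that lies behind such estimates. For an arbitrary Jacobian, how small can a mask be if
\begin{equation}\label{eq:goal}
\sup_{t\ge0}\big\|(e^{-tG_A}-e^{-tG})|_M\big\|\le\epsilon\ ?
\end{equation}
For a single task, $\dim M=1$, we prove that the worst-case answer is
\[
n\min\{n,\ \epsilon^{-2/3}\}
\]
up to absolute constants. Equivalently, for $k$ between a large constant and a small multiple of $n$, the best error attainable with $k$ active parameters per output is of order $k^{-3/2}$. The total number of parameters and the spectrum of $G$ do not enter the upper bound.

The exponent has the following origin. A mask of size $nk$ can be made to perturb $G$ by a relative amount $k^{-1/2}$. The first-order effect on the trajectory is linear in the mask and can be cancelled almost entirely. The second-order effect has size $1/k$, and it has a sign: coupling to fast modes slows down a slow mode. It can be cancelled on about $k$ time scales, but in general on no more. A task spread evenly over $k$ time scales has amplitude $k^{-1/2}$ on each, and this leaves the error $k^{-3/2}$.

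We next describe earlier work. The fixed-kernel model comes from \cite{JGH,COB}. Preserving its dynamics is the objective of several pruning methods \cite{LZ,WLS}, and the kernel of a randomly pruned wide network is analyzed in \cite{YW}. To our knowledge, the best previous bound in \eqref{eq:goal} that is linear in $n$ and valid for every $T$ is $O(n\epsilon^{-2})$. It follows from the spectral sparsifiers of Batson, Spielman and Srivastava \cite{BSS}, and it cannot be improved when $M=K$; see the Appendix. Reis and Rothvoss \cite{RR} obtained such sparsifiers by partial coloring, a method that also accommodates linear constraints \cite{JRT,LWZ}. It is the starting point of our upper bounds.

For graph Laplacians, prescribed values of the quadratic form can be preserved with $n\epsilon^{-1}\operatorname{polylog}n$ edges \cite{CGP,LWZ}. Babecki, Steinerberger and Thomas \cite{BST} study sparsifiers that fix some eigenpairs exactly. Fitz-Gibbon et al.\ \cite{FG} minimize a diffusion error numerically, and Sun, Wang and Xu \cite{SWX} ask when fewer edges suffice on a Krylov space than on the whole space. For nonlinear networks, the question is a dynamical form of the lottery ticket hypothesis \cite{FC}. Wang et al.\ \cite{WLPCZ} compress a layer of $p$ neurons, each with $D$ parameters, to $O(\log^D(p/\epsilon))$ weighted neurons, under an analyticity hypothesis on the training map.

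Our contributions are the following. First, for a frozen Jacobian and $\dim M\le m$, we construct masks of size $O(nm^{1/3}\epsilon^{-2/3})$, provided that $m\log^3(1/\epsilon)\le2/\epsilon$. Second, we prove a matching lower bound. These two results form Theorem~\ref{thm:main}. Third, for a time-dependent Jacobian of relative variation $\Lambda$ and a single task, we show that one mask of size $O((1+\Lambda)n\epsilon^{-2/3})$ serves for all time (Theorem~\ref{thm:na}). Finally, for models with one hidden layer, we pass from this to the nonlinear dynamics (Theorem~\ref{thm:nl}). The upper bounds are existence theorems, in which the mask depends on the task and on the Jacobian along the full trajectory.

\subsection{Organization}
Section~\ref{sec:2} fixes notation and expands the pruned evolution to second order. Section~\ref{sec:3} constructs sparse masks under linear conditions. Sections~\ref{sec:4} and~\ref{sec:5} contain the upper and lower bounds for a fixed kernel. Section~\ref{sec:6} treats time-dependent kernels, and Section~\ref{sec:7} treats nonlinear training. Two examples in the Appendix show that both the learning rates and the restriction to a task are needed.

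\section{Masks and the linearized dynamics}\label{sec:2}

All spaces are real and finite-dimensional, and $\dim K=n$. The letters $C$ and $c$ denote positive absolute constants, which may change from line to line.

We allow the parameters to come in blocks, $H=H_1\oplus\dots\oplus H_p$, with orthogonal projections $P_i$. A block may be one coordinate or, for example, all the weights of one neuron. A mask is an operator $A=\sum_ia_iP_i$ with $a_i\ge0$, and its size is $|A|:=\#\{i:a_i\ne0\}$. Dividing $A$ by its norm only changes the unit of time, so a mask is a soft pruning in the sense of \cite{JJKST}.

For a continuous family $T(t):H\to K$, set
\[
G:=TT^*,\qquad G_A:=TAT^*,\qquad E:=G_A-G=T(A-I)T^*.
\]
Let $U(t,s)$ and $U_A(t,s)$ be the evolution families of $r'=-Gr$ and $r'=-G_Ar$. They are contractions. For constant $T$ we write $S(t)=e^{-tG}$ and $S_A(t)=e^{-tG_A}$.

In every case considered below, $\ker T(t)^*$ is independent of $t$. Both evolutions are the identity on this subspace and preserve its orthogonal complement. In proving upper bounds we may therefore project onto the complement and assume that $G(t)$ is invertible.

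By a \emph{condition} we mean one homogeneous linear equation in the numbers $a_i-1$. For instance, if $u\in K$ is fixed, then $E(0)u=0$ amounts to $n$ conditions. The mask $A=I$ satisfies every condition.

\begin{lem}\label{lem:energy}
If $\Gamma(t)\ge0$ and $w'=-\Gamma w+\Gamma^{1/2}f$ on $[t_0,t]$, then
\[
\|w(t)\|^2+\int_{t_0}^t\|\Gamma^{1/2}w\|^2\le\|w(t_0)\|^2+\int_{t_0}^t\|f\|^2 .
\]
\end{lem}

\begin{proof}
We have $(\|w\|^2)'=-2\|\Gamma^{1/2}w\|^2+2\langle\Gamma^{1/2}w,f\rangle\le-\|\Gamma^{1/2}w\|^2+\|f\|^2$.
\end{proof}

Given $v\in K$, put $r(t)=U(t,0)v$, and define the first- and second-order responses by
\begin{equation}\label{eq:resp}
w_1'=-Gw_1-Er,\qquad w_2'=-Gw_2-Ew_1,\qquad w_1(0)=w_2(0)=0.
\end{equation}
Note that $w_1$ depends linearly on $A-I$.

\begin{lem}\label{lem:exp}
Suppose that $\|v\|\le1$ and $-\delta G(t)\le E(t)\le\delta G(t)$ for all $t$, where $\delta\le1/2$. Then $\|w_j(t)\|\le\delta^j$ for $j=1,2$, and
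\[
\|U_A(t,0)v-r(t)-w_1(t)-w_2(t)\|\le2\delta^3,\qquad t\ge0.
\]
\end{lem}

\begin{proof}
We have $\|G^{1/2}r\|_{L^2}\le1$ and $\|G^{-1/2}Eu\|\le\delta\|G^{1/2}u\|$ for all $u$. Two applications of Lemma~\ref{lem:energy} bound both $\sup_t\|w_j\|$ and $\|G^{1/2}w_j\|_{L^2}$ by $\delta^j$. The remainder $w_3$ satisfies $w_3'=-G_Aw_3-Ew_2$ and $w_3(0)=0$. Since $G_A\ge G/2$, a third application gives $\|w_3\|\le\sqrt2\,\delta^3$.
\end{proof}

A spectral sparsifier with $\delta$ of order $\epsilon$ therefore gives \eqref{eq:goal}. For a single task we shall instead take $\delta$ of order $\epsilon^{1/3}$, and use conditions to reduce $w_1$ and $w_2$ to the size of the remainder.

\section{Sparse masks under linear conditions}\label{sec:3}

The next lemma is a version of the partial coloring theorem of \cite{RR,JRT,LWZ}, with a trace in place of the dimension as in \cite{CNW}. We include a proof because we need this form. The barrier comes from \cite{BSS}, and the second-derivative argument is that of \cite{PV,LWZ}, applied here at a minimizer.

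\begin{lem}\label{lem:color}
Let $Q_1,\dots,Q_N\ge0$, and suppose that $Q:=\sum_iQ_i$ satisfies $0\ne Q\le I$ and $\tr Q\le d$. Let $\mathcal L\subseteq\mathbb R^N$ be a subspace of codimension at most $N/8$. Then some $x\in\mathcal L\cap[-1,1]^N$ has at least $N/4$ coordinates of modulus one and satisfies $\|\sum_ix_iQ_i\|\le64\sqrt{d/N}$.
\end{lem}

\begin{proof}
Restricting to its range, we assume that $Q$ is invertible. Put $Z(x)=\sum_ix_iQ_i$, $\alpha=256/N$ and $\beta=\sqrt{\alpha d}/N$. For $x\in\mathcal L\cap[-1,1]^N$ and $u>\|Z(x)\|$, let $R_\pm=(uI\pm Z(x))^{-1}$ and
\[
\Psi(u,x)=u+\alpha\tr Q(R_++R_-)-\beta\|x\|^2 .
\]
The sublevel sets of $\Psi$ are compact, so there is a minimizer $(u,x)$. Comparison with $(\sqrt{\alpha d},0)$, and the equation $\partial_u\Psi=0$, give
\begin{equation}\label{eq:min}
u+\alpha\tr Q(R_++R_-)\le4\sqrt{\alpha d},\qquad\alpha\tr Q(R_+^2+R_-^2)=1.
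\end{equation}
In particular, $\|Z(x)\|\le64\sqrt{d/N}$.

Set $b_i=\sum_\pm\tr(Q_iR_\pm)$ and $c_i=\sum_\pm\tr(Q_iR_\pm QR_\pm)$. By \eqref{eq:min} and $Q\le I$, we have $\sum_ib_i\le4\sqrt{d/\alpha}$ and $\sum_ic_i\le1/\alpha$. Suppose that fewer than $N/4$ coordinates of $x$ have modulus one. By Markov's inequality, the set $\Omega$ of indices with
\[
|x_i|<1,\qquad b_i\le\frac{16}N\sqrt{d/\alpha},\qquad c_i\le\frac4{\alpha N}
\]
has more than $N/4$ elements. Hence $\dim(\mathcal L\cap\mathbb R^\Omega)\ge|\Omega|/2$.

The quadratic form $\Phi(y)=\sum_\pm\tr\big(QR_\pm Z(y)R_\pm Z(y)R_\pm\big)$ is positive semidefinite. Its $i$th diagonal entry is at most $b_ic_i$, because $Q_iR_\pm Q_i\le\tr(Q_iR_\pm)Q_i$. Taking its trace on $\mathcal L\cap\mathbb R^\Omega$, we find a unit vector $y$ in that subspace with
\[
\alpha\Phi(y)\le2\alpha\max_{i\in\Omega}b_ic_i\le128\sqrt{d/\alpha}\,/N^2=\beta/2.
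\]
Both $y$ and $-y$ are feasible directions at $x$, and the second derivative of $\Psi$ along $y$ is $2\alpha\Phi(y)-2\beta<0$. This contradicts minimality.
\end{proof}

\begin{cor}\label{cor:sparse}
Let $\Sigma_j$ be finitely many nonzero positive contractions on $H$, with $\sum_j\tr\Sigma_j\le d$ and $d\ge1$. Let $0<\delta\le1$, and let $N_0$ conditions be given. Then some mask satisfies these conditions and
\[
|A|\le C(N_0+d\delta^{-2}),\qquad\max_j\|\Sigma_j^{1/2}(A-I)\Sigma_j^{1/2}\|\le\delta.
\]
\end{cor}

\begin{proof}
Let $Q_i=\bigoplus_j\Sigma_j^{1/2}P_i\Sigma_j^{1/2}$, and add the condition $\sum_i(a_i-1)\tr Q_i=0$. Put $s=8(N_0+1)+2000^2d\delta^{-2}$, and start from $A=I$.

Suppose that the current mask satisfies the conditions, has size $N>s$, and has $\sum_ia_iQ_i\le2I$. Apply Lemma~\ref{lem:color} to the $N$ operators $a_iQ_i/2$ with $a_i>0$. For $\mathcal L$ take the space of those $x$ for which the increments $a_ix_i$ solve the homogeneous equations. Replace $a_i$ by $a_i(1\pm x_i)$, with one common sign chosen so that at least $N/8$ weights become zero. The conditions are preserved, and $\sum_ia_iQ_i$ changes by at most $128\sqrt{d/N}$ in norm.

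Each step multiplies the size by at most $7/8$. Until the size is at most $s$, the accumulated change is thus at most $128\sqrt{d/s}\sum_{l\ge0}(7/8)^{l/2}\le\delta$. In particular the inequality $\sum_ia_iQ_i\le2I$ persists, and the process ends with the required mask.
\end{proof}

\section{Fixed-kernel estimates on the task space}\label{sec:4}

Let $0<\epsilon\le1/2$. Define $s(n,m,\epsilon)$ to be the least $s$ such that, for every $H$, every $T:H\to K$ and every $M\subseteq K$ with $\dim M\le m$, some mask of size at most $s$ satisfies \eqref{eq:goal}. Our main result determines its order.

\begin{thm}\label{thm:main}
Suppose that $m\log^3(1/\epsilon)\le2/\epsilon$, as is always the case for $m=1$. Then
\[
c\,n\min\{n,\ m^{1/3}\epsilon^{-2/3}\}\le s(n,m,\epsilon)\le C\,n\min\{n,\ m^{1/3}\epsilon^{-2/3}\}.
\]
The lower bound already holds for one-dimensional blocks.
\end{thm}

We prove the upper bound here and the lower bound in Section~\ref{sec:5}. The hypothesis implies $m\epsilon\le7$.

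We use polynomial approximation on dyadic intervals. For $j\in\mathbb Z$, $s\ge0$ and an integer $d\ge0$, there is a polynomial $\pi$ of degree less than $2d$ (zero if $d=0$) such that
\begin{equation}\label{eq:taylor}
|e^{-sx}-\pi(x)|\le2^{-d}e^{-s2^{j-1}},\qquad2^j\le x\le2^{j+1}.
\end{equation}
Indeed, let $a=2^j$ and take the Taylor polynomial at $2a$. The error is at most $e^{-2sa}\sum_{l\ge2d}(sa)^l/l!\le(2/3)^{2d}e^{-sa/2}$.

The next lemma cancels the first-order response. Its cost does not depend on the number of scales in the spectrum.

\begin{lem}\label{lem:first}
Let $\Gamma>0$ on $K$, let $u\in K$, and let $d\ge1$ be an integer. For an operator $D$ on $K$, put
\[
z(t)=\int_0^te^{-(t-s)\Gamma}\Gamma^{1/2}D\,\Gamma^{1/2}e^{-s\Gamma}u\,ds .
\]
\begin{enumerate}
\item[(i)] There are at most $18nd^2$ homogeneous linear equations in $D$ which imply $\sup_{t\ge0}\|z(t)\|\le C2^{-d}\|D\|\|u\|$.
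\item[(ii)] For each $\tau>0$, there are at most $18nd^2$ such equations which imply
\[
\sup_{0\le t\le\tau}\|z(t)\|\le C2^{-d}\|D\|\,\|\Gamma^{1/2}e^{-s\Gamma}u\|_{L^2(0,\tau)}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $\Pi_j$ be the spectral projection of $\Gamma$ for $[2^j,2^{j+1})$. Then $z=\sum_{i,j}z_{ij}$, where $z_{ij}$ is formed with $\Pi_iD\Pi_j$ in place of $D$. We have
\[
\|z_{ij}(t)\|\le2\|D\|\|u\|\kappa_{ij}(t),\qquad\kappa_{ij}(t):=2^{(i+j)/2}\int_0^te^{-(t-s)2^i-s2^j}ds.
\]
With $h=|i-j|$ and $a=2^{\min(i,j)}$, the integral is at most $e^{-ta/2}\min\{t,2/(2^ha)\}$. Hence $\kappa_{ij}(t)\le2^{1-h/2}e^{-ta/2}\min\{1,2^hta\}$. Summing over dyadic $a$ gives
\begin{equation}\label{eq:kappa}
\sum_{|i-j|=h}\kappa_{ij}(t)\le C(1+h)2^{-h/2}.
\end{equation}
The pairs with $|i-j|>4d$ therefore contribute at most $C2^{-d}\|D\|\|u\|$.

For the other pairs, impose
\[
\Pi_iD\,\Gamma^{l+1/2}\Pi_ju=0,\qquad|i-j|\le4d,\quad0\le l<2d.
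\]
These are at most $2d(8d+1)\sum_i\operatorname{rank}\Pi_i\le18nd^2$ equations. They allow us to replace $e^{-s\Gamma}$ by $e^{-s\Gamma}-\pi(\Gamma)$ in $z_{ij}$, with $\pi$ as in \eqref{eq:taylor}. Thus $\|z_{ij}(t)\|\le C2^{-d}\|D\|\|u\|\kappa_{i,j-1}(t)$, and \eqref{eq:kappa} completes the proof.

(ii) Put $\widehat\Gamma=\Gamma+\tau^{-1}I$ and $Y=(\Gamma\widehat\Gamma^{-1})^{1/2}$. Then $z(t)=e^{t/\tau}Y\widehat z(t)$, where $\widehat z$ is formed from $\widehat\Gamma$, $D$ and $Yu$. Since $y/(1+y)\le1-e^{-2y}$ for $y\ge0$, the spectral theorem gives $\|Yu\|^2\le2\int_0^\tau\|\Gamma^{1/2}e^{-s\Gamma}u\|^2ds$. Now apply (i) to $\widehat z$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The operator $G=\sum_iTP_iT^*$ lies in a space of dimension $n(n+1)/2$. By Carath\'eodory's theorem for cones, $G_A=G$ for some mask of at most that size. It remains to prove the bound $Cnm^{1/3}\epsilon^{-2/3}$. Let
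\[
B=G^{-1/2}EG^{-1/2},\qquad\delta=c_1m^{-1/6}\epsilon^{1/3},\qquad\vartheta=(m\epsilon)^{1/3},
\]
where $c_1\le1/2$ will be chosen small. We impose two families of conditions.

The first family consists of the equations of Lemma~\ref{lem:first}(i), with $\Gamma=G$, $D=B$ and $d=\lceil2\log_2(1/\epsilon)\rceil$, for each $u$ in an orthonormal basis of $M$. Their number is at most $Cnm\log^2(1/\epsilon)\le Cnm^{1/3}\epsilon^{-2/3}$.

For the second family, let $\Pi_j$ be the dyadic spectral projections of $G$. Let $\sigma_{jl}$ be the nonzero singular values of $\Pi_j|_M$, with left singular vectors $u_{jl}$. Then $\sum_{j,l}\sigma_{jl}^2\le m$. Let $h_{jl}$ be the least integer $h\ge0$ with $\sigma_{jl}\le2^{h+1}\vartheta$, and impose
\begin{equation}\label{eq:heavy}
BG^{i+1/2}u_{jl}=0,\qquad0\le i<4h_{jl}.
\end{equation}
Since $4h_{jl}\le\sigma_{jl}^2/\vartheta^2$, these are at most $nm\vartheta^{-2}=nm^{1/3}\epsilon^{-2/3}$ conditions.

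Apply Corollary~\ref{cor:sparse} to the projection $\Sigma=T^*G^{-1}T$, whose trace is $n$. We obtain a mask of size at most $Cc_1^{-2}nm^{1/3}\epsilon^{-2/3}$ which satisfies both families and has $\|B\|\le\delta$. Fix a unit vector $v\in M$. By the first family and linearity in $v$,
\begin{equation}\label{eq:w1}
\sup_t\|w_1(t)\|\le C\delta\sqrt m\,\epsilon^2\le Cc_1\epsilon.
\end{equation}

To estimate $w_2$, put $f(s)=BG^{1/2}S(s)v$. Write $\Pi_jv=\sum_{h\ge0}y_{jh}$, where $y_{jh}$ lies in the span of the $u_{jl}$ with $h_{jl}=h$. Then $\|y_{jh}\|\le2^{h+1}\vartheta$. By \eqref{eq:heavy}, and \eqref{eq:taylor} with $d=2h$,
\[
\|f(s)\|\le\sum_{j,h}\delta\,2^{(j+1)/2}\,4^{-h}e^{-s2^{j-1}}\,2^{h+1}\vartheta\le C\delta\vartheta s^{-1/2}.
\]
Now $w_1(t)=-\int_0^tG^{1/2}S(t-s)f(s)\,ds$ and $\|G^{1/2}S(t)\|\le t^{-1/2}$, so $\|w_1(t)\|\le C\delta\vartheta$. Lemma~\ref{lem:energy} then yields
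\[
\|G^{1/2}w_1\|_{L^2(t,2t)}\le C\delta\vartheta,\qquad t>0.
\]
Split the integral $w_2(t)=-\int_0^tG^{1/2}S(t-s)BG^{1/2}w_1(s)\,ds$ dyadically. The part over $[t/2,t]$ has norm at most $C\delta^2\vartheta$, by Lemma~\ref{lem:energy}. For $i\ge1$, the part over $[2^{-i-1}t,2^{-i}t]$ has norm at most $Ct^{-1/2}(2^{-i}t)^{1/2}\delta^2\vartheta$, by Cauchy--Schwarz. Hence
\[
\sup_t\|w_2(t)\|\le C\delta^2\vartheta=Cc_1^2\epsilon.
\]
Together with \eqref{eq:w1}, Lemma~\ref{lem:exp} and $\delta^3\le c_1^3\epsilon$, this proves \eqref{eq:goal} for a sufficiently small absolute constant $c_1$.
\end{proof}

\section{A matching lower bound}\label{sec:5}

The following theorem applies to all masks. It does not assume that $G_A$ approximates $G$ in any operator sense.

\begin{thm}\label{thm:lower}
There is an absolute constant $c_0>0$ with the following property. Let $n\ge16$, let $k\le n/2$ be a power of two, let $1\le m<k$, and put $\epsilon=c_0m^{1/2}k^{-3/2}$. Then there are a Jacobian $T$, with one-dimensional blocks, and a task space $M$ of dimension $m$, such that every mask satisfying \eqref{eq:goal} has $|A|>nk/64$.
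\end{thm}

\begin{proof}
Choose a multiple $q$ of $4$ in $[n/4,n/2]$. We work in $\mathbb R^q\oplus\mathbb R^{k-1}$ and let the remaining rows of $T$ vanish. Let $h_1=\mathbf 1,h_2,\dots,h_k\in\{\pm1\}^k$ be the rows of a Hadamard matrix. Define an isometry $V$ into $H=\mathbb R^{q\times k}$ by
\begin{equation}\label{eq:V}
V(x,z)_{\alpha\beta}=k^{-1/2}\Big(x_\alpha+q^{-1/2}\sum_{j=2}^kz_jh_j(\beta)\Big).
\end{equation}
In $\mathbb R^q$, let $e_0=q^{-1/2}(1,\dots,1)$ and $e_1=q^{-1/2}(1,\dots,1,-1,\dots,-1)$, with $q/2$ entries of each sign. Let $e_2,\dots,e_k$ be the standard basis of $\mathbb R^{k-1}$. Put
\[
\lambda_0=n\epsilon^{-4},\qquad\lambda_j=\epsilon^{4(j-1)}\quad(1\le j\le k).
\]
Let $Ge_j=\lambda_je_j$, let $G$ be the identity on $\mathbb R^q\cap e_0^\perp$, and set $T=G^{1/2}V^*$. Then $TT^*=G$.

Split $\{2,\dots,k\}$ into nonempty sets $\Omega_1,\dots,\Omega_m$, each with at most $2k/m$ elements. Let $M$ be spanned by the orthonormal vectors
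\[
v_1=\frac{e_0+e_1}2+(2|\Omega_1|)^{-1/2}\sum_{j\in\Omega_1}e_j,\qquad
v_i=|\Omega_i|^{-1/2}\sum_{j\in\Omega_i}e_j\quad(2\le i\le m).
\]

Let $A$ satisfy \eqref{eq:goal}. Put $W_\alpha=k^{-1}\sum_\beta a_{\alpha\beta}$, $W=q^{-1}\sum_\alpha W_\alpha$ and $Z=V^*AV$, so that $G_A=G^{1/2}ZG^{1/2}$. Each $Ve_j$ has entries $\pm(qk)^{-1/2}$, whence $\langle Ze_j,e_j\rangle=W$. Also $\tr Z=(q+k-1)W\le nW$. We shall use $\epsilon\le c_0/k$ and the elementary bound
\begin{equation}\label{eq:move}
\|S_A(t)u-u\|^2\le t\langle G_Au,u\rangle,
\end{equation}
which holds for $S$ and $G$ as well.

\emph{Step 1: $W\le1+C\epsilon$.} Assume that $W\ge1$, and let $t=1/(W\lambda_0)$. Since $G\le I$ on $e_0^\perp$,
\[
\|G_Ae_0-W\lambda_0e_0\|\le\sqrt{\lambda_0}\,\|Ze_0\|\le\sqrt{n\lambda_0}\,W.
\]
Duhamel's formula gives $\|S_A(t)e_0-e^{-1}e_0\|\le\sqrt{n/\lambda_0}=\epsilon^2$. By \eqref{eq:move}, we have $\sum_{j\ge1}\|S_A(t)e_j-e_j\|\le2\epsilon^2$. Comparing the $e_0$-components of $S_A(t)v_1$ and $S(t)v_1$, we obtain $|e^{-1}-e^{-1/W}|\le C\epsilon$. For small $c_0$ it follows that $W\le1+C\epsilon\le2$.

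\emph{Step 2: at least $q/4$ indices $\alpha$ have $W_\alpha\ge1/100$.} Otherwise we can choose $q/4$ indices with $W_\alpha<1/100$ in each half of $\{1,\dots,q\}$. Let $u$ be the normalized restriction of $e_1$ to these indices. Then $u\perp e_0$, $Gu=u$, $\langle u,v_1\rangle=8^{-1/2}$ and $\langle G_Au,u\rangle\le1/100$. By \eqref{eq:move},
\[
\langle u,(S_A(1)-S(1))v_1\rangle\ge8^{-1/2}(1-e^{-1})-\tfrac1{10}>\tfrac1{10},
\]
contrary to \eqref{eq:goal}.

\emph{Step 3: each slow mode decays at nearly the correct rate.} We claim that
\begin{equation}\label{eq:mode}
\|S_A(1/\lambda_j)e_j\|\le e^{-1}+Cc_0/k,\qquad2\le j\le k.
\end{equation}
Let $j\in\Omega_i$, and write $v_i=v_-+\sigma e_j+v_+$, where $v_-$ and $v_+$ collect the indices below and above $j$. Here $\sigma\ge\frac12\sqrt{m/k}$.

At the time $t_1=\epsilon^2/\lambda_j$ we have $\|S(t_1)v_-\|\le\exp(-\epsilon^{-2})\le\epsilon$. By \eqref{eq:move} and Step 1, both $S(t_1)$ and $S_A(t_1)$ move $\sigma e_j+v_+$ by at most $C\epsilon$. So \eqref{eq:goal} gives $\|S_A(t_1)v_-\|\le C\epsilon$. By contractivity, both bounds on $v_-$ remain true at the later time $t_2=1/\lambda_j$. At that time both semigroups move $v_+$ by at most $C\epsilon^2$. Using \eqref{eq:goal} again, we get $\sigma\|S_A(t_2)e_j-e^{-1}e_j\|\le C\epsilon$, which implies \eqref{eq:mode}.

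\emph{Step 4: a small mask delays some slow mode.} Suppose that $|A|\le nk/64\le qk/16$. At most $q/8$ rows $(a_{\alpha\beta})_\beta$ have more than $k/2$ nonzero entries. By Step 2, at least $q/8$ rows have $W_\alpha\ge1/100$ and at most $k/2$ nonzero entries.

Let $\mu_{\alpha j}$ be the mean of $h_j$ under the probability weights $\pi_{\alpha\beta}=a_{\alpha\beta}/(kW_\alpha)$, with $\mu_{\alpha j}=0$ if $W_\alpha=0$. For the rows just described, Parseval's identity and Cauchy--Schwarz give
\[
\sum_{j=2}^k\mu_{\alpha j}^2=k\sum_\beta\pi_{\alpha\beta}^2-1\ge1.
\]
Hence $q^{-1}\sum_\alpha W_\alpha\mu_{\alpha j}^2\ge1/(800k)$ for some $j\ge2$. For this $j$, put
\[
x=q^{-1/2}(\mu_{\alpha j})_\alpha\in\mathbb R^q,\qquad u=e_j-\sqrt{\lambda_j}\,G^{-1/2}x.
\]
Then $\|u\|\ge1$ and $\|u-e_j\|\le\sqrt{\lambda_j}\le\epsilon^2$. The entries of $T^*u$ are $(\lambda_j/(qk))^{1/2}(h_j(\beta)-\mu_{\alpha j})$. By Step 1, for small $c_0$,
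\[
\langle G_Au,u\rangle=\frac{\lambda_j}q\sum_\alpha W_\alpha(1-\mu_{\alpha j}^2)
\le\lambda_j\Big(W-\frac1{800k}\Big)\le\lambda_j\Big(1-\frac1{1600k}\Big).
\]
Jensen's inequality gives $\|S_A(t)u\|\ge\|u\|\exp(-t\langle G_Au,u\rangle/\|u\|^2)$. Consequently,
\[
\|S_A(1/\lambda_j)e_j\|\ge e^{-1}\Big(1+\frac1{1600k}\Big)-\epsilon^2 .
\]
This contradicts \eqref{eq:mode} when $c_0$ is small enough.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Put $\varrho=\min\{n,m^{1/3}\epsilon^{-2/3}\}$, and let $c_2\le1/2$ be a small absolute constant. If $c_2\varrho<16$, take $T=I$ and $M=\operatorname{span}\{(1,\dots,1)\}$. Letting $t\to\infty$ in \eqref{eq:goal} gives $|A|\ge3n/4$, which suffices.

Otherwise, let $k$ be the largest power of two not exceeding $c_2\varrho$, and let $m'=\min\{m,k-1\}$. Then $\epsilon k^{3/2}\le c_2^{3/2}\sqrt m$. Since $m\epsilon\le7$, we also have $\epsilon k\le2c_2$. Hence $\epsilon\le c_0\sqrt{m'}\,k^{-3/2}$ for small $c_2$, and Theorem~\ref{thm:lower} applies with $m'$ in place of $m$.
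\end{proof}

\begin{rem}
Step 4 says that a sparse mask decreases a Schur complement of the kernel. This is a deterministic relative of the inversion bias of random sketches \cite{DLDM}.

The example has many widely separated eigenvalues, although for fixed $\epsilon$ the condition number $\kappa$ of $G$ on its range is only $O(n)$. Many scales are necessary for such a lower bound. To see this, impose $BG^{i+1/2}\Pi_j|_M=0$ for all $j$ and all $0\le i<2d$, and take $\|B\|\le1/2$. Then \eqref{eq:taylor} gives $\|f(s)\|\le C2^{-d}s^{-1/2}$, and Duhamel's formula bounds the error by $C2^{-d}$. So a mask of size $Cnm\log(2\kappa)\log(1/\epsilon)$ also suffices.
\end{rem}

\section{Nonautonomous NTK evolution with a fixed mask}\label{sec:6}

Let $T:[0,\infty)\to\mathcal B(H,K)$ be locally Lipschitz. We say that $T$ has \emph{relative variation at most $\Lambda$} if there is a function $\ell\ge0$ such that, for almost every $t$,
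\begin{equation}\label{eq:var}
\|T'(t)^*u\|\le\ell(t)\|T(t)^*u\|\quad(u\in K),\qquad\int_0^\infty\ell(t)\,dt\le\Lambda.
\end{equation}
For $s\le t$, write $\ell[s,t]=\int_s^t\ell$. Then $\pm G'\le2\ell G$, and hence
\begin{equation}\label{eq:comp}
e^{-2\ell[s,t]}G(s)\le G(t)\le e^{2\ell[s,t]}G(s).
\end{equation}
In particular, $\ker T(t)^*$ is constant. The piecewise-frozen estimates of \cite{JJKST} allow a new projection on each time interval. Here the mask is chosen once.

\begin{thm}\label{thm:na}
Let $T$ have relative variation at most $\Lambda$, let $\dim M=m\ge1$, and let $0<\epsilon\le1/2$. There is a mask with
\[
|A|\le C(1+\Lambda)\,nm\,\epsilon^{-2/3},\qquad
\sup_{t\ge0}\big\|(U_A(t,0)-U(t,0))|_M\big\|\le\epsilon,
\]
and with $\pm E(t)\le\frac12\epsilon^{1/3}G(t)$ for all $t$. Any $N_0$ further conditions can be imposed at the cost of adding $CN_0$ to the size.
\end{thm}

For fixed $m$ and $\Lambda$, Theorem~\ref{thm:main} shows that the dependence on $n$ and $\epsilon$ is optimal when $n\ge\epsilon^{-2/3}$. We do not claim optimality in $m$ or $\Lambda$. The main work is the following estimate on an interval of unit variation.

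\begin{lem}\label{lem:epoch}
Suppose that $\ell[0,\tau]\le1$. Let $r'=-Gr$ on $[0,\tau]$, put $\mathcal E=\|G^{1/2}r\|_{L^2(0,\tau)}$, and let $k$ be a power of $8$. There are at most $Cnk$ conditions with the following property. Suppose that a mask satisfies them, and that $B(t):=G(0)^{-1/2}E(t)G(0)^{-1/2}$ obeys
\begin{equation}\label{eq:holder}
\|B(t)\|\le\delta,\qquad\|B(t)-B(s)\|\le\delta\,\ell[s,t]^{1/2},\qquad0\le s\le t\le\tau.
\end{equation}
Then the solution of $w'=-Gw-Er$, $w(0)=0$, satisfies $w(\tau)=0$ and
\begin{align}
\|w(t)\|&\le C\delta k^{-1}\mathcal E,\label{eq:ep1}\\
\int_0^t\|G^{1/2}w\|\,\psi\,ds&\le C\delta k^{-1/2}\mathcal E\,\|\psi\|_{L^2(0,t)}.\label{eq:ep2}
\end{align}
Here $t\in[0,\tau]$, and $\psi\ge0$ is any continuous function such that $\psi(s)\le e\,\psi(s')$ for $0\le s\le s'\le t$.
\end{lem}

\begin{proof}
By homogeneity we assume that $\mathcal E=1$. By \eqref{eq:comp}, all the operators $G(t)$ are comparable within absolute constants.

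\emph{Step 1: the partitions.} Let $\gamma=\|G^{1/2}r\|$. Then
\[
(\gamma^2)'=-2\|r'\|^2+\langle G'r,r\rangle\le-2\|r'\|^2+2\ell\gamma^2.
\]
Thus $\gamma(t)\le e\gamma(s)$ for $s\le t$, and so $t\gamma(t)^2\le e^2$. Multiplying the differential inequality by $t$ and integrating, we get $2\int_0^\tau t\|r'\|^2dt\le1+2e^2$. The measure
\[
d\nu=(\ell+\gamma^2+t\|r'\|^2)\,dt
\]
therefore has total mass at most $C$. Let $\mathcal P_l$ be nested partitions of $[0,\tau]$ into $2^l$ intervals of equal $\nu$-measure. Write $k=2^{l_*}$ and $l_0=2l_*/3$. We require $w$ to vanish at all endpoints of $\mathcal P_{l_*}$. These are $nk$ conditions, and they give $w(\tau)=0$.

\emph{Step 2: freezing the generator.} Fix $J_0\in\mathcal P_{l_0}$, with left endpoint $t_0$. Put $\Gamma=G(t_0)$ and $\bar r(t)=e^{-(t-t_0)\Gamma}r(t_0)$, and define $\bar w$ on $J_0$ by
\[
\bar w'=-\Gamma\bar w-E\bar r,\qquad\bar w(t_0)=0.
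\]
On $J_0$ we have $\pm(G-\Gamma)\le Ck^{-2/3}\Gamma$ and $\|\gamma\|_{L^2(J_0)}\le Ck^{-1/3}$. Also $(r-\bar r)'=-\Gamma(r-\bar r)-(G-\Gamma)r$. Lemma~\ref{lem:energy} gives
\begin{equation}\label{eq:freeze}
\|\Gamma^{1/2}(r-\bar r)\|_{L^2(J_0)}\le Ck^{-1},\qquad\|\Gamma^{1/2}w\|_{L^2(J_0)}\le C\delta k^{-1/3}.
\end{equation}
Since $(w-\bar w)'=-\Gamma(w-\bar w)-(G-\Gamma)w-E(r-\bar r)$, the same lemma gives $\|w-\bar w\|\le C\delta/k$ on $J_0$. It thus suffices to prove \eqref{eq:ep1} for $\bar w$.

\emph{Step 3: cancellation level by level.} Consider the intervals $J\subseteq J_0$ with $J\in\mathcal P_l$ and $l_0\le l\le l_*$. Let $E_J$ be the value of $E$ at the left endpoint of $J$. Put $D_{J_0}=E_{J_0}$, and for $l>l_0$ put $D_J=E_J-E_{J'}$, where $J'$ is the parent of $J$. Almost everywhere on $J_0$,
\[
E(t)=\sum_J\mathbf 1_J(t)D_J+\sum_{J\in\mathcal P_{l_*}}\mathbf 1_J(t)(E(t)-E_J).
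\]
Decompose $\bar w$ into the corresponding responses. Each vanishes up to the left endpoint of its interval. We require it to vanish at the right endpoint too, which takes $n$ conditions. Each response is then supported in its own interval.

By \eqref{eq:freeze}, we have $\|\Gamma^{1/2}\bar r\|_{L^2(J)}\le C2^{-l/2}$ for $J\in\mathcal P_l$. By \eqref{eq:holder} and Lemma~\ref{lem:energy}, the response to $\mathbf 1_J(E-E_J)$ is at most $C\delta k^{-1/2}\cdot k^{-1/2}$.

The norm of $\Gamma^{-1/2}D_J\Gamma^{-1/2}$ is at most $C\delta$ for $l=l_0$, and at most $C\delta2^{-l/2}$ for $l>l_0$. In both cases,
\[
\|\Gamma^{-1/2}D_J\Gamma^{-1/2}\|\;\|\Gamma^{1/2}\bar r\|_{L^2(J)}\le C\delta k^{-1}4^{l_*-l}.
\]
Impose the equations of Lemma~\ref{lem:first}(ii) on $J$, with $D=\Gamma^{-1/2}D_J\Gamma^{-1/2}$ and $d=3(l_*-l)+1$. They are conditions, since $D_J$ is linear in $A-I$. The response to $\mathbf 1_JD_J$ is then at most $C\delta k^{-1}2^{-(l_*-l)}$.

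At any time at most one interval of each level contributes, so \eqref{eq:ep1} follows. Over all $J_0$, this step uses at most $C\sum_{l\le l_*}2^ln(l_*-l+1)^2\le Cnk$ conditions. (This way of allocating conditions among levels is Maiorov's method in the theory of widths \cite{Mai}.)

\emph{Step 4: proof of \eqref{eq:ep2}.} Put $g=G(0)^{1/2}r$. For $J=[t_-,t_+]\in\mathcal P_{l_*}$, let $g_J$ be the mean of $g$ over $J$. We claim that
\begin{equation}\label{eq:osc}
\int_J\|g-g_J\|^2\le\frac Ck\,\frac{|J|}{t_+}+\frac C{k^3}.
\end{equation}
If $t_+\ge2t_-$, this follows from $\int_J\|g\|^2\le C/k$. Otherwise $\int_J\|r'\|^2\le C/(kt_+)$, and for $s,s'\in J$ we use the identity
\[
G(s')(r(s')-r(s))=r'(s)-r'(s')-(G(s')-G(s))r(s).
\]
Pairing it with $r(s')-r(s)$ and using Young's inequality, we find
\[
\|g(s')-g(s)\|^2\le C\big(\|r'(s)\|+\|r'(s')\|\big)\int_J\|r'\|+Ck^{-2}\|g(s)\|^2.
\]
Integrate over $J\times J$ and divide by $2|J|$. This bounds the left side of \eqref{eq:osc} by $C|J|\int_J\|r'\|^2+Ck^{-3}$, and the claim follows.

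Impose the last $nk$ conditions, $B(t_-)g_J=0$ for $J\in\mathcal P_{l_*}$. On $J$ we then have $Bg=B(t_-)(g-g_J)+(B-B(t_-))g$. Since $Er=G(0)^{1/2}Bg$ and $w(t_-)=0$, Lemma~\ref{lem:energy}, \eqref{eq:holder} and \eqref{eq:osc} give
\[
\|G^{1/2}w\|_{L^2(J)}\le C\|Bg\|_{L^2(J)}\le C\delta k^{-1/2}\big((|J|/t_+)^{1/2}+k^{-1/2}\big).
\]
Apply Cauchy--Schwarz on each $J\cap[0,t]$. The interval containing $t$ contributes at most the right side of \eqref{eq:ep2}. So do the terms $k^{-1/2}$ in the bracket, taken together, because there are $k$ intervals. For the remaining terms,
\[
\Big(\sum_{J\subseteq[0,t]}\Big(\frac{|J|}{t_+}\Big)^{1/2}\|\psi\|_{L^2(J)}\Big)^2
\le\sum_{J\subseteq[0,t]}\frac{|J|}{\sqrt{t_+}}\sum_{J\subseteq[0,t]}\int_J\frac{\psi^2}{\sqrt{t_+}}
\le2\sqrt t\int_0^t\frac{\psi(s)^2}{\sqrt s}\,ds.
\]
For $s\le t/2$, the hypothesis on $\psi$ gives $\psi(s)^2\le2e^2t^{-1}\|\psi\|^2_{L^2(0,t)}$. The last expression is therefore at most $C\|\psi\|_{L^2(0,t)}^2$.
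\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:na}]
Split $[0,\infty)$ into at most $1+\Lambda$ intervals, called epochs, on each of which $\int\ell\le1$. On an epoch with left endpoint $t_0$, put
\[
V(t)=T(t)^*G(t_0)^{-1/2},\qquad\Sigma=V(t_0)V(t_0)^*+\int\frac{V'(t)V'(t)^*}{\ell(t)}\,dt.
\]
The integral is over the epoch, and the integrand is zero where $\ell=0$. Since $V(t_0)$ is an isometry and $\|V'\|\le e\ell$, we have $\|\Sigma\|\le9$ and $\tr\Sigma\le9n$. By Cauchy--Schwarz,
\[
V(t)V(t)^*\le2\Sigma,\qquad(V(t)-V(s))(V(t)-V(s))^*\le\ell[s,t]\,\Sigma.
\]
So $V(t)$ and $V(t)-V(s)$ have the form $\Sigma^{1/2}Z$, with $\|Z\|^2\le2$ and $\|Z\|^2\le\ell[s,t]$ respectively. It follows that the single inequality
\begin{equation}\label{eq:sigma}
\|\Sigma^{1/2}(A-I)\Sigma^{1/2}\|\le\delta/3
\end{equation}
implies \eqref{eq:holder} throughout the epoch for $B=V^*(A-I)V$. It also implies $\pm E\le e^2\delta G$ there.

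Let $k$ be a power of $8$, and put $\delta=(mk)^{-1/2}$. Since $G(t)\ge e^{-2\Lambda}G(0)>0$, we may choose $\tau$ with $\|U(\tau,0)\|\le\epsilon/4$. For each $v$ in an orthonormal basis of $M$, impose the conditions of Lemma~\ref{lem:epoch} on the part of each epoch that lies in $[0,\tau]$, with $r(t)=U(t,0)v$ and with time measured from the start of the epoch. Apply Corollary~\ref{cor:sparse} to the operators $\Sigma/9$. This gives a mask of size at most $C((1+\Lambda)nmk+N_0)$ which satisfies all the conditions, and \eqref{eq:sigma} for every epoch.

Fix one of the basis vectors $v$, and let $t\le\tau$. By induction over the epochs, $w_1$ vanishes at the start of each and coincides on it with the function $w$ of Lemma~\ref{lem:epoch}. Hence $\|w_1(t)\|\le C\delta/k$.

For a unit vector $u$, let $z(s)=U(t,s)^*u$ and $\psi=\|G^{1/2}z\|$. Then $z'=Gz$, so that $\int_0^t\psi^2\le1/2$ and $(\psi^2)'\ge-2\ell\psi^2$. Thus $\psi$ is admissible in \eqref{eq:ep2} on each epoch. Let $\mathcal E_j$ and $\psi_j$ be the $L^2$ norms of $G^{1/2}r$ and $\psi\mathbf 1_{[0,t]}$ on the $j$th epoch. Then
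\[
|\langle w_2(t),u\rangle|=\Big|\int_0^t\langle Ew_1,z\rangle\Big|
\le C\delta\int_0^t\|G^{1/2}w_1\|\psi
\le\frac{C\delta^2}{\sqrt k}\sum_j\mathcal E_j\psi_j\le\frac{C\delta^2}{\sqrt k}.
\]
For large $k$, Lemma~\ref{lem:exp} now gives
\[
\|U_A(t,0)v-U(t,0)v\|\le C(\delta k^{-1}+\delta^2k^{-1/2}+\delta^3)\le Cm^{-1/2}k^{-3/2}.
\]
The operator norm on $M$ is therefore at most $Ck^{-3/2}$.

Take $k$ comparable to a large multiple of $\epsilon^{-2/3}$, so that this bound is at most $\epsilon/2$ and $e^2\delta\le\epsilon^{1/3}/2$. For $t\ge\tau$, contractivity gives $\|U_A(t,0)|_M\|\le3\epsilon/4$ and $\|U(t,0)\|\le\epsilon/4$. This completes the proof.
\end{proof}

\section{A nonlinear specialization}\label{sec:7}

In Theorem~\ref{thm:na}, as in \cite{JJKST}, both evolutions use the same $T(t)$. A pruned network that is trained alone generates its own Jacobian. We now control this feedback for models of the form
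\[
F(\theta)=\sum_{i=1}^p\phi_i(\theta_i),\qquad\phi_i:H_i\to K,
\]
where each derivative $D\phi_i$ is $L$-Lipschitz. Let $\theta'=-DF(\theta)^*r$, with $r=F(\theta)-y$ and $r(0)\ne0$, and put $T(t)=DF(\theta(t))$.

As in \cite{WLPCZ}, a mask defines a smaller model, in which the units with $a_i=0$ are deleted and the output of each other unit is multiplied by $a_i$. It is trained by
\[
\tilde\theta_i'=-D\phi_i(\tilde\theta_i)^*\tilde r,\qquad
\tilde r=\sum_ia_i\phi_i(\tilde\theta_i)-y,\qquad\tilde\theta_i(0)=\theta_i(0).
\]
This is the gradient flow of $\frac12\|\tilde r\|^2$ for the norm $(\sum_ia_i\|\theta_i\|^2)^{1/2}$, so it exists for all time.

\begin{thm}\label{thm:nl}
Suppose that $G(t)\ge\mu I$ for all $t\ge0$, where $\mu>0$, and put $\chi=L\|r(0)\|/\mu$. For every $0<\epsilon\le1/2$ there is a mask with $|A|\le Ce^{C\chi}\,n\,\epsilon^{-2/3}$ such that, for all $t\ge0$,
\[
\|\tilde r(t)-r(t)\|\le\epsilon\|r(0)\|,\qquad
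\sum_ia_i\|\tilde\theta_i(t)-\theta_i(t)\|^2\le\epsilon^2\|r(0)\|^2/\mu.
\]
\end{thm}

\begin{proof}
Rescale outputs, parameters and time so that $\|r(0)\|=\mu=1$ and $L=\chi$. We use the following fact. If $z'=-YY^*z$, $\|z(0)\|=1$ and $YY^*\ge\sigma^2I$, then $-\|z\|'=\|Y^*z\|^2/\|z\|\ge\sigma\|Y^*z\|$, and so
\begin{equation}\label{eq:length}
\int\|Y^*z\|\,dt\le1/\sigma,\qquad\int\|Y^*z\|^2dt\le1/2.
\end{equation}
Since $\|T'\|\le\chi\|T^*r\|$ and $G\ge I$, the relative variation of $T$ is at most $\chi$.

\emph{Step 1: the mask.} Let $0<\eta\le1/2$, and put $\xi(t)=\sum_i(a_i-1)\phi_i(\theta_i(t))$, so that $\xi'=-Er$. Split $[0,\infty)$ into $\lceil\eta^{-2/3}\rceil$ intervals, on each of which $\int\|T^*r\|\le\eta^{2/3}$. Require $\xi$ to vanish at their left endpoints. Apply Theorem~\ref{thm:na} with these further conditions, with accuracy $\eta$, and with $M$ spanned by $r(0)$. Write $\rho(t)=U_A(t,0)r(0)$. Then $|A|\le C(1+\chi)n\eta^{-2/3}$ and $\tilde r(0)=r(0)$. Using \eqref{eq:comp} and $\pm E\le\eta^{1/3}G$, we also get
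\begin{equation}\label{eq:open}
\|\rho(t)-r(t)\|\le\eta,\qquad\|G(t)^{-1/2}\xi(t)\|\le e^\chi\eta.
\end{equation}

\emph{Step 2: the outputs.} Put
\[
Y=TA^{1/2},\quad\tilde Y=DF(\tilde\theta)A^{1/2},\quad\tilde G=\tilde Y\tilde Y^*,\quad h=A^{1/2}(\tilde\theta-\theta).
\]
Then $YY^*=G_A\ge I/2$ and $\tilde r'=-\tilde G\tilde r$. Summing the Lipschitz bounds over the blocks gives
\[
\|\tilde Y-Y\|\le\chi\|h\|,\qquad\|Y'\|\le\chi\|Y^*r\|,\qquad\|\tilde Y'\|\le\chi\|\tilde Y^*\tilde r\|.
\]
We work on the maximal initial interval on which $\chi\|h\|\le1/5$. There $\tilde G\ge I/4$, and $\tilde G$, $G_A$ and $G$ are comparable within absolute constants. Set
\[
\omega=\chi\big(\|Y^*r\|+\|Y^*\rho\|+\|\tilde Y^*\tilde r\|\big).
\]
Then $\chi(\|\rho\|+\|\tilde r\|)\le C\omega$. By \eqref{eq:length}, $\int\omega\le C\chi$ and $\int\omega^2\le C\chi^2$.

The difference $b=\tilde r-\rho$ satisfies $b(0)=0$ and $b'=-\tilde Gb-(\tilde G-G_A)\rho$. Since $\tilde G-G_A=\tilde Y(\tilde Y-Y)^*+(\tilde Y-Y)Y^*$, we have
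\begin{equation}\label{eq:force}
\|\tilde G^{-1/2}(\tilde G-G_A)\rho\|\le C\omega\|h\|.
\end{equation}
Moreover, $\pm\tilde G'\le C\omega\tilde G$. Differentiating $\beta^2:=\langle\tilde G^{-1}b,b\rangle$, we obtain $(\beta^2)'\le C\omega\beta(\beta+\|h\|)$. Therefore
\begin{equation}\label{eq:beta}
\beta(t)\le C\int_0^t\omega\,(\beta+\|h\|).
\end{equation}

\emph{Step 3: the parameters.} Let $\Pi=Y^*G_A^{-1}Y$ be the projection onto the range of $Y^*$. By Taylor's formula, $\tilde r-r=Yh+\xi+\zeta$, where $\|\zeta\|\le\chi\|h\|^2/2\le\|h\|/10$. With \eqref{eq:open}, this gives
\[
\|\Pi h\|=\|G_A^{-1/2}Yh\|\le C\beta+Ce^\chi\eta+\|h\|/5.
\]
Next, $h'=Y^*r-\tilde Y^*\tilde r$, so $(I-\Pi)h'=-(I-\Pi)(\tilde Y-Y)^*\tilde r$. Also $\Pi'=Z+Z^*$ with $Z=(I-\Pi)(Y')^*G_A^{-1}Y$, so $\|\Pi'\|\le C\omega$. It follows that $\|(I-\Pi)h(t)\|\le C\int_0^t\omega\|h\|$. Combining these estimates with \eqref{eq:beta}, we get
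\[
\beta(t)+\|h(t)\|\le Ce^\chi\eta+C\int_0^t\omega\,(\beta+\|h\|).
\]
Gronwall's inequality yields $\|h\|\le Ce^{C\chi}\eta$. Lemma~\ref{lem:energy} and \eqref{eq:force} then give $\|b\|\le C\chi e^{C\chi}\eta$.

Choose $\eta=\epsilon/(C_1e^{C_1\chi})$, with $C_1$ a large absolute constant. Then $\chi\|h\|\le1/10$, so the maximal interval is $[0,\infty)$. Finally, $\|h\|\le\epsilon$ and $\|\tilde r-r\|\le\|b\|+\eta\le\epsilon$.
\end{proof}

\begin{rem}
For a network with one hidden layer, unit inputs $x_1,\dots,x_n$ and units $\phi_i(\theta_i)=\pm(np)^{-1/2}(\sigma(\langle\theta_i,x_\alpha\rangle))_{\alpha\le n}$, one may take $L=p^{-1/2}\|\sigma''\|_\infty$. The lazy-training approximation \cite{COB} is justified when $\chi$ is small. Theorem~\ref{thm:nl} allows any $\chi$, and any $\epsilon$ however small compared with $\chi$. Linear units with $\theta(0)=0$ have $\chi=0$ and give back \eqref{eq:goal}. By Theorem~\ref{thm:main}, the factor $n\epsilon^{-2/3}$ is therefore optimal in this class of models when $n\ge\epsilon^{-2/3}$.
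\end{rem}

\appendix

\section{Two worked examples}

The first example shows that individual learning rates are needed. Let $n=2$, and let
\[
T^*u=(u_1,N^{-1/2}u_2,\dots,N^{-1/2}u_2)\in\mathbb R^{N+1},\qquad M=\operatorname{span}\{(1,1)\}.
\]
Then $G=I$. Suppose that $A=aP$, where $P$ is a coordinate projection, and that \eqref{eq:goal} holds with $\epsilon$ small. The first coordinate must be retained. If $s$ of the others are retained, then $G_A=\operatorname{diag}(a,as/N)$, and both entries must be $1+O(\epsilon)$. Thus $s\ge(1-C\epsilon)N$, and no bound in terms of $n$ and $\epsilon$ holds for such masks. The mask $\operatorname{diag}(1,N,0,\dots,0)$ has size two and is exact.

The second example shows that the gain over \cite{BSS} comes from the restriction to a task. Let $T=V^*$, with $V$ as in \eqref{eq:V}, and let $M$ be the whole space. Then $G=I$ and $G_A=V^*AV$. For small $\epsilon$, \eqref{eq:goal} at $t=1$ forces $\|G_A-I\|\le C\epsilon$. In particular, $W_\alpha\ge1/2$ for every $\alpha$. If $|A|\le qk/16$, the count in Step 4 of the proof of Theorem~\ref{thm:lower} gives an index $j\ge2$ with
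\[
\|(G_A-I)e_j\|^2\ge\frac1q\sum_\alpha W_\alpha^2\mu_{\alpha j}^2\ge\frac ck.
\]
This is impossible when $k$ is a small multiple of $\min\{n,\epsilon^{-2}\}$. A mask that serves all tasks at once therefore needs size at least $cn\min\{n,\epsilon^{-2}\}$ in the worst case.

\end{document}
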